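\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\K{\mathcal{K}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Div}{div}

\title{Isotropic and Anisotropic TV Norm Compressed Sensing\\ Have Different Sample Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that minimizing the discrete isotropic total variation (TV) norm cannot recover an image of size $n^d$ with a curved edge from fewer than $cn^{d-1}$ Fourier coefficients, however the frequencies are chosen. This order is sharp, and the bound rises to $cn^{d-1}\log n$ for uniformly random frequencies. The anisotropic TV norm has no such barrier. It recovers a large class of images with curved edges from a fixed set of frequencies at every large resolution. In an explicit two-dimensional example, three coefficients suffice for the anisotropic norm, while the isotropic norm needs a number of order $n$.
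\end{abstract}

\section{Introduction}

\subsection{Two Versions of TV Norm Compressed Sensing}

Let $d\ge 2$, $G=\Z_n^d$ and $N=n^d$. An image is a function $u:G\to\R$. Its discrete Fourier transform and periodic gradient are
\[
\hat u(k)=\sum_{x\in G}u(x)e^{-2\pi i k\cdot x/n},\qquad (\K u)^i_x=u(x+e_i)-u(x),\quad i=1,\dots,d.
\]
The isotropic and anisotropic TV norms are
\[
\|u\|_{TV}=\sum_{x}\Big(\sum_i |(\K u)_x^i|^2\Big)^{1/2},\qquad \|u\|_{TV_1}=\sum_x\sum_i|(\K u)^i_x|.
\]
A \emph{mask} is a set of frequencies $\Omega\subset\Z_n^d$ containing $0$, and $m=|\Omega|$. Given a true image $u_*$, we consider
\begin{subequations}
\begin{align}
&\min_u \|u\|_{TV}\quad\text{subject to}\quad \hat u=\hat u_*\text{ on }\Omega,\label{iso}\\
&\min_u \|u\|_{TV_1}\quad\text{subject to}\quad \hat u=\hat u_*\text{ on }\Omega.\label{aniso}
\end{align}
\end{subequations}
The two objectives differ by a factor of at most $\sqrt d$. The second is polyhedral and the first is not.

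\subsection{Fixed Points of ADMM and the Choice of the Mask}

Gil Torres, Jacobs and Zhang \cite{GJZ} analyze the alternating direction method of multipliers (ADMM) for \eqref{iso} through an equivalent Douglas--Rachford splitting with step size $\tau$. Put $v_*=\K u_*$. The fixed points that return $u_*$ have the form $v_*+\tau\eta$, where $\eta$ is a \emph{dual certificate}:
\begin{equation}\label{cert}
|\eta_x|\le 1,\qquad \eta_x=\frac{(v_*)_x}{|(v_*)_x|}\ \text{ if }(v_*)_x\ne0,\qquad \widehat{\K^*\eta}=0\ \text{ outside }\Omega\cup(-\Omega).
\end{equation}
At an interior fixed point they bound the local rate by the cosine of a principal angle plus a term proportional to $\tau$. This term comes from the curvature of the Euclidean norm, and it vanishes as $\tau\to0$.

To ensure that a certificate exists, they follow \cite{CRT} and take a uniformly random mask with $m\ge C|\mathcal S|\log N$, where $\mathcal S$ is the support of $v_*$. For a fixed piecewise constant phantom, $|\mathcal S|$ has order $n^{d-1}$, although a few parameters may describe the phantom at all resolutions. This suggests the following question.

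\begin{quote}
If the mask may be designed for the image, how small can it be for \eqref{cert} to have a solution? Does the curvature of the Euclidean norm affect the answer?
\end{quote}

\subsection{The Main Results: Order $n^{d-1}$ Versus Order One}

We consider a sequence of images $u_*$ indexed by $n$, and place the pixel $x$ at $x/n\in\T^d=\R^d/\Z^d$. Smooth means $C^\infty$. For a frequency $k$, we write $|k|$ for the length of its shortest representative in $\Z^d$.

\begin{assumption}[A curved edge]\label{asmp}
There are an open cube $O\subset\T^d$, continuous functions $U_+>U_-$ on $O$, and a smooth function $\phi$ on $O$ with $\nabla\phi\neq0$, all independent of $n$, such that $\{\phi=0\}$ has nonzero Gaussian curvature at some point and
\[
u_*(x)=U_\pm(x/n)\quad\text{whenever }x/n\in O\text{ and }\pm\phi(x/n)>0.
\]
\end{assumption}

Nothing is assumed outside $O$. Digitized balls and Shepp--Logan phantoms satisfy the assumption.

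\begin{theorem}\label{thm-lower}
Under Assumption \ref{asmp}, there are $c,\rho>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] If $\Omega$ is any mask containing at most $cn^{d-1}$ frequencies with $|k|>\rho n$, then every minimizer $u$ of \eqref{iso} satisfies
\begin{equation}\label{gap}
\|u-u_*\|_{TV}\ \ge\ \|u_*\|_{TV}-\|u\|_{TV}\ \ge\ cn^{d-1}.
\end{equation}
\item[(ii)] If $\Omega$ is uniformly random among masks of size $m\le cn^{d-1}\log n$, then \eqref{gap} holds with probability $1-O(n^{-1/2})$.
\end{itemize}
\end{theorem}

For a fixed phantom, $\|u_*\|_{TV}$ has order $n^{d-1}$. Thus \eqref{gap} bounds the relative TV error of the limit of ADMM from below by a constant, for every step size and initial guess. Part (i) applies even when all frequencies with $|k|\le\rho n$ are observed. Part (ii) shows that the order $|\mathcal S|\log N$ assumed in \cite{GJZ} is necessary for each individual phantom with a curved edge.

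Part (i) fails for the anisotropic norm, and it fails close to quite general shapes.

\begin{theorem}\label{thm-aniso}
Let $E\subset\T^d$ be a smooth domain such that $E$ and its exterior are connected and $\partial E$ has nonzero Gaussian curvature at some point. For every $\varepsilon>0$ there are an integer $D$ and, for all large $n$, images $u_*:G\to\{0,1\}$ such that:
\begin{itemize}
\item[(i)] $u_*(x)=\one_E(x/n)$ whenever $\operatorname{dist}(x/n,\partial E)>\varepsilon$;
\item[(ii)] the images satisfy Assumption \ref{asmp}, so Theorem \ref{thm-lower} applies to them;
\item[(iii)] $u_*$ is the unique minimizer of \eqref{aniso} for the fixed mask $\Omega=\{-D,\dots,D\}^d$.
\end{itemize}
\end{theorem}

The last result gives an explicit example. It also shows that the order in Theorem \ref{thm-lower}(i) cannot be raised.

\begin{theorem}\label{thm-example}
Let $k_0=(1,\dots,1,2)$, let $\vartheta$ be irrational, and put
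\[
P_\varepsilon(y)=\cos2\pi(k_0\cdot y+\vartheta)+\varepsilon\sum_{j=1}^{d-1}\cos2\pi\big((k_0+e_j)\cdot y+\vartheta\big).
\]
Let $u_*$ be the indicator of $\{x:P_\varepsilon(x/n)>0\}$. For all small $\varepsilon>0$ outside a countable set, these images satisfy Assumption \ref{asmp}, and for all large $n$:
\begin{itemize}
\item[(i)] $u_*$ is the unique minimizer of \eqref{aniso} for the mask $\{0,k_0,k_0+e_1,\dots,k_0+e_{d-1}\}$, of size $d+1$;
\item[(ii)] if $4$ divides $n$, then $u_*$ is the unique minimizer of \eqref{iso} for the mask $\{0\}\cup\{k:k_d=2\}$, of size $n^{d-1}+1$.
\end{itemize}
\end{theorem}

\subsection{Related Work, Contributions and Outline}

Recovery from $O(|\mathcal S|\log N)$ random Fourier samples goes back to \cite{CRT}, where Dirac combs show that the logarithm is needed in the worst case. Stable versions and variable density masks were studied in \cite{KW,Poon,ADX}. The general guarantees in \cite{NW,ADX} have the same order for the two TV norms.

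Smaller masks are known for structured images. Poon \cite{PoonLines} treats Cartesian line sampling with the anisotropic norm. The result closest to Theorem \ref{thm-aniso} is that of Holler and Wirth \cite{HW}. They recover continuum images by anisotropic TV minimization from finitely many frequencies, when the edges are horizontal or vertical, separated, and consistently signed. Edges that are zero sets of trigonometric polynomials have been recovered by other methods, namely box constraints \cite{Mao} and annihilating filters \cite{OJ}.

It is also known that the isotropic finite difference TV norm blurs oblique edges; see \cite{Condat,CC}. That effect underlies Lemma \ref{lem-corner}. Our contribution is to determine how many Fourier samples are needed to overcome it. To our knowledge, Theorem \ref{thm-lower}(i) is the first lower bound of order $|\mathcal S|$ for a given phantom that holds for all masks. We also know of no earlier proof that the optimal mask sizes for the two norms have different orders.

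The tools are classical. We combine Poisson summation with stationary phase as in lattice point counting, and we interpolate with Riesz products as in the theory of lacunary series \cite{Zygmund}. The role of indicator functions and weighted Cheeger sets in TV problems with finitely many measurements appears in \cite{BC,DDP}. The density estimate in Lemma \ref{lem-local} is a discrete version of a standard argument; see \cite{CDPP}.

Section \ref{sec-prelim} collects preliminaries. Section \ref{sec-iso} proves Theorem \ref{thm-lower}, with one lemma deferred to Appendix \ref{app}. Section \ref{sec-aniso} proves Theorems \ref{thm-aniso} and \ref{thm-example}. Section \ref{sec-end} discusses the scope of the results.

\section{Preliminaries}\label{sec-prelim}

\subsection{Notation and Subgradients}

Throughout, $s=n^{d-1}$. The letters $c,C$ denote positive constants independent of $n$. Norms $\|\cdot\|_p$ and inner products on $G$ use the counting measure. The subgradients of $\|\cdot\|_{TV}$ at $u$ are the functions
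\begin{equation}\label{subgrad}
w(x)=(\K^*\eta)(x)=\sum_{i=1}^d\big(\eta^i_{x-e_i}-\eta^i_x\big),
\end{equation}
where $|\eta_x|\le1$ for all $x$, and $\eta_x=(\K u)_x/|(\K u)_x|$ when $(\K u)_x\ne0$. For such $w$ and any image $y$, Cauchy--Schwarz and Parseval give
\begin{equation}\label{basic}
\langle w,y\rangle\le\|y\|_{TV}\le 2d\|y\|_1\le 2d\Big(\sum_k|\hat y(k)|^2\Big)^{1/2}.
\end{equation}

\subsection{Oscillatory Integrals}

Write $y=(y',y_d)$ with $y'\in\R^{d-1}$. We use the decay of the Fourier transform of a curved surface.

\begin{theorem}[{\cite[Chapter VIII, \S3.1]{Stein}}]\label{thm-stein}
Let $\chi\in C_c^\infty(\R^{d-1})$, and let $\psi$ be real and smooth near $\operatorname{supp}\chi$, with $\det\nabla^2\psi\ne0$ there. Then
\[
I(\omega)=\int\chi(y')e^{-2\pi i(\omega'\cdot y'+\omega_d\psi(y'))}\,dy'
\quad\text{satisfies}\quad |I(\omega)|\le C|\omega|^{-(d-1)/2}.
\]
\end{theorem}

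\subsection{Discrete and Continuous Perimeters}

For $F\subset G$ put $\Per F=\|\one_F\|_{TV_1}$. This counts the lattice edges leaving $F$, so it is submodular:
\[
\Per(F\cap F')+\Per(F\cup F')\le\Per F+\Per F'.
\]
For $f\in BV(\T^d)$ put $V(f)=\sum_i|D_if|(\T^d)$. If $\overline F$ denotes the union of the cells $(x+[0,1)^d)/n$ with $x\in F$, then $V(\one_{\overline F})=\Per F/s$. We use two standard facts \cite[Chapter 3]{AFP}: the set $\{f:\int f=0,\ V(f)\le1\}$ is compact in $L^1$, and $\|f(\cdot+te_i)-f\|_{L^1}\le|t|\,|D_if|(\T^d)$.

\section{The Lower Bound for the Isotropic Norm}\label{sec-iso}

We construct a perturbation of $u_*$ that lowers the TV norm by a multiple of $s$ and has no Fourier coefficient larger than $C\sqrt s$. A small mask observes too little of it to exclude it.

\subsection{A Pointwise Bound for Subgradients}

Let $Z=\{0,\ \pm e_i,\ e_j-e_i:\ 1\le i,j\le d\}$. Call $\nu\in\R^d$ \emph{generic} if $0,\nu_1,\dots,\nu_d$ are distinct, that is, if $\nu\cdot a\neq0$ for all $a\in Z\setminus\{0\}$. The next lemma concerns a pixel lying barely on the bright side of an edge with normal $\nu$.

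\begin{lemma}\label{lem-corner}
There is $\varepsilon_d>0$ with the following property. Let $\nu$ be generic, $\alpha\in\R$ and $\Delta>0$, and suppose that
\[
\big|u(x+a)-\alpha-\Delta\one_{\{\nu\cdot a\ge0\}}\big|\le\varepsilon_d\Delta\quad\text{for all }a\in Z.
\]
Then $w(x)\ge1/4$ for every subgradient $w$ of $\|\cdot\|_{TV}$ at $u$.
\end{lemma}

\begin{proof}
We may take $\alpha=0$ and $\Delta=1$. Suppose first that $u(x+a)=\one_{\{\nu\cdot a\ge0\}}$ exactly. Let $\nu$ have $p$ positive and $q=d-p$ negative entries. We estimate the terms of \eqref{subgrad}.
\begin{itemize}
\item If $\nu_i>0$, then $(\K u)_{x-e_i}$ is the indicator vector of $\{j:\nu_j\ge\nu_i\}$. The corresponding terms $\eta^i_{x-e_i}$ sum to $\sum_{r=1}^pr^{-1/2}$.
\item If $\nu_i<0$, then $-(\K u)_{x-e_i}$ is the indicator vector of $\{j:\nu_j<\nu_i\}$. Hence $\eta^i_{x-e_i}=0$, unless $\nu_i$ is the smallest entry. In that case $\eta^i_{x-e_i}\ge-1$.
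\item The vector $-(\K u)_x$ is the indicator of $\{j:\nu_j<0\}$. Hence $-\sum_i\eta^i_x$ equals $\sqrt q$ if $q\ge1$, and is at least $-\sqrt d$ if $q=0$.
\end{itemize}
If $q\geq1$, then $w(x)\ge\sum_{r\le p}r^{-1/2}+\sqrt q-1\ge\min(1,\sqrt d-1)$. If $q=0$, then
\[
w(x)\ge\sum_{r\le d}r^{-1/2}-\sqrt d\ \ge\ 1+\frac{d-1}{\sqrt d}-\sqrt d=1-\frac1{\sqrt d}.
\]
In both cases $w(x)\ge1-1/\sqrt2>1/4$.

Where the gradient vanished we used only $|\eta|\le1$. At the other sites, $\eta$ depends continuously on $u$. There are finitely many patterns, so the bound $1/4$ survives a perturbation of size $\varepsilon_d$.
\end{proof}

\subsection{A Descent Direction with a Flat Spectrum}

\begin{lemma}\label{lem-descent}
Under Assumption \ref{asmp}, there are $c_0,C_0,\rho>0$ and, for all large $n$, an image $z$ such that
\begin{gather}
\|u_*-z\|_{TV}\le\|u_*\|_{TV}-c_0s,\label{descent}\\
\|z\|_\infty\le C_0,\qquad \max_k|\hat z(k)|\le C_0\sqrt s,\qquad \hat z(k)=0\ \text{ for }|k|\le\rho n.\label{flat}
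\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: selecting pixels.} The Gauss map is a local diffeomorphism where the curvature is nonzero. Hence the edge has a point $y_0$ with nonzero curvature and generic normal. Near $y_0$ it is a graph $y_d=\psi(y')$ with $\det\nabla^2\psi\ne0$. After shrinking $O$ we may take $\phi(y)=\sigma(y_d-\psi(y'))$ with $\sigma\in\{\pm1\}$. Put
\[
\nu=\nabla\phi(y_0),\qquad \mu=\tfrac13\min_{a\in Z\setminus\{0\}}|\nu\cdot a|,\qquad\Delta=U_+(y_0)-U_-(y_0).
\]
Shrink $O$ again so that $|\nabla\phi-\nu|\le\mu/2$ and $|U_\pm-U_\pm(y_0)|\le\varepsilon_d\Delta/2$ on $O$.

Choose nonzero smooth functions $\chi$ and $g$ with values in $[0,1]$, where $\chi$ is supported close to $y_0'$ and $g$ is supported in $\{t:0<\sigma t<\mu\}$. Define
\[
h(x)=\chi(x'/n)\,g\big(x_d-n\psi(x'/n)\big),\qquad x\in\R^d.
\]
Its support lies well inside $nO$, so we can regard its restriction to $\Z^d$ as an image. If $h(x)\ne0$, then $0<n\phi(x/n)<\mu$, and therefore
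\[
|n\phi((x+a)/n)-\nu\cdot a|<2\mu\qquad(a\in Z).
\]
So $x$ is on the positive side of the edge, and for $a\ne0$ the side of $x+a$ is the sign of $\nu\cdot a$. By Lemma \ref{lem-corner},
\begin{equation}\label{wh}
\langle w,h\rangle\ge\tfrac14\|h\|_1\quad\text{for every subgradient $w$ at any $u$ with }\|u-u_*\|_\infty\le\varepsilon_d\Delta/2 .
\end{equation}

\emph{Step 2: the spectrum of $h$.} Let $\hat g$ be the Fourier transform of $g$ on $\R$, and let $I$ be as in Theorem \ref{thm-stein}. Poisson summation gives
\begin{equation}\label{poisson}
\hat h(k)=s\sum_{\xi\in k/n+\Z^d}\hat g(\xi_d)\,I(n\xi).
\end{equation}
Let $L=1+2\max_{\operatorname{supp}\chi}|\nabla\psi|$. If $|\xi'|\ge L|\xi_d|$, the phase of $I(n\xi)$ has gradient at least $cn|\xi|$. Integration by parts then gives $|I(n\xi)|\le C_K(n|\xi|)^{-K}$ for every $K$. Otherwise $|\xi_d|\ge c|\xi|$, and we combine Theorem \ref{thm-stein} with the rapid decay of $\hat g$. In both cases, for any $\rho>0$,
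\[
|\hat g(\xi_d)I(n\xi)|\le C_\rho\, s^{-1/2}|\xi|^{-d-1}\qquad(|\xi|\ge\rho).
\]
Summing in \eqref{poisson}, and separating the term $\xi=0$ when $k=0$, we obtain for large $n$
\begin{equation}\label{hbounds}
|\hat h(k)|\le C_\rho\sqrt s\quad(|k|\ge\rho n),\qquad \|h\|_1=\hat h(0)=s\int\chi\int g+O(\sqrt s)\ge cs .
\end{equation}

\emph{Step 3: removing low frequencies.} Take a Schwartz function $\Theta$ whose Fourier transform is even, has values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. For $\rho<1/4$, let $\kappa$ be the periodization to $G$ of $\rho^d\Theta(\rho x)$, $x\in\Z^d$. By Poisson summation, $0\le\hat\kappa\le1$ and $\hat\kappa(k)=1$ for $|k|\le\rho n$. Also $\|\kappa\|_1\le C$ and $\|\kappa\|_{TV}\le C\rho$, with $C$ independent of $\rho$. Fix $\rho$ so that $\|\kappa\|_{TV}\le1/8$.

Put $z=t(h-\kappa*h)$, with a constant $t>0$ so small that $\|z\|_\infty\le\varepsilon_d\Delta/2$. Then \eqref{flat} follows from \eqref{hbounds}. Let $w$ be a subgradient at $u_*-z$. By \eqref{basic}, $\langle w,\kappa*h\rangle\le\|\kappa*h\|_{TV}\le\|h\|_1/8$. Together with \eqref{wh} and \eqref{hbounds}, this gives
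\[
\|u_*\|_{TV}-\|u_*-z\|_{TV}\ge\langle w,z\rangle\ge t\|h\|_1/8\ge c_0s.\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem \ref{thm-lower}}

\begin{proof}
Let $z$ be as in Lemma \ref{lem-descent}. It suffices to find an image $y$ with
\begin{equation}\label{goal}
\hat y=\hat z\ \text{ on }\Omega,\qquad\|y\|_{TV}\le c_0s/2 .
\end{equation}
Indeed, $u_*-z+y$ is then feasible, and by \eqref{descent} its TV norm is at most $\|u_*\|_{TV}-c_0s/2$. This gives the second inequality in \eqref{gap}. The first is the triangle inequality.

For (i), let $\hat y=\hat z$ on $\Omega\cup(-\Omega)$ and $\hat y=0$ elsewhere. Then $y$ is real. By \eqref{flat}, it has at most $2cs$ nonzero Fourier coefficients, each of size at most $C_0\sqrt s$. By \eqref{basic}, $\|y\|_{TV}\le2dC_0\sqrt{2c}\,s$, which gives \eqref{goal} for small $c$.

For (ii), \eqref{goal} follows from Lemma \ref{lem-riesz} with $\varepsilon=c_0/(8d)$.
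\end{proof}

\subsection{An Extension to Other Pointwise Norms}

Replace the Euclidean norm of $(\K u)_x$ by the $\ell^\lambda$ norm, with $1<\lambda<\infty$. In the proof of Lemma \ref{lem-corner}, the quantities $r^{-1/2}$, $\sqrt q$ and $\sqrt d$ become $r^{1/\lambda-1}$, $q^{1/\lambda}$ and $d^{1/\lambda}$. For the exact pattern we then get $w(x)\ge1-d^{1/\lambda-1}>0$. The remaining steps change only in their constants, so Theorem \ref{thm-lower} holds for all these norms. The margin vanishes at $\lambda=1$, which is the case we treat next.

\section{Exact Recovery with the Anisotropic Norm}\label{sec-aniso}

\subsection{Optimal Sets}

Let $P\neq0$ be a real trigonometric polynomial with mean zero, and let $n$ exceed twice its degree. Put $w(x)=P(x/n)/n$, so that $\sum_Gw=0$. Define
\[
\Lambda=\max_{\emptyset\ne F\subsetneq G}\frac{\sum_Fw}{\Per F}>0,\qquad J(F)=\Lambda\Per F-\sum_Fw\ \ge0 .
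\]
We call $F$ \emph{optimal} if $F\ne\emptyset,G$ and $J(F)=0$.

\begin{lemma}\label{lem-recover}
Suppose that $F$ is the only optimal set, and that $\Omega\cup(-\Omega)$ contains the frequencies of $P$. Then $u_*=\one_F$ is the unique minimizer of \eqref{aniso}, and $w/\Lambda$ is a subgradient of $\|\cdot\|_{TV_1}$ at $u_*$.
\end{lemma}

\begin{proof}
For any image $u$, the coarea formula and $\sum_Gw=0$ give
\[
\Lambda\|u\|_{TV_1}-\langle w,u\rangle=\int_\R J(\{u>t\})\,dt\ge0,
\]
with equality for $u=u_*$. This proves the subgradient claim. If $u$ is feasible, then $\langle w,u\rangle=\langle w,u_*\rangle=\Lambda\|u_*\|_{TV_1}$, so $\|u\|_{TV_1}\ge\|u_*\|_{TV_1}$. Equality forces every level set to be $\emptyset$, $F$ or $G$, so that $u=a+b\one_F$. Pairing with $w$ gives $b=1$, and the zero frequency gives $a=0$.
\end{proof}

\subsection{The Location of the Optimal Sets}

Let $E$ be a smooth domain such that $E$ and its exterior are nonempty and connected. Write $E=\{\phi>0\}$, where $\phi$ is smooth on $\T^d$, $0$ is a regular value, $|\phi|\le1$ and $\int\phi=0$. The last two conditions are arranged by multiplying a defining function by a positive function.

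Suppose that for $0<\beta<1$ we have smooth vector fields $X_\beta$ with
\begin{equation}\label{field}
|X_\beta^i|\le1-\phi^2/2\quad(1\le i\le d),\qquad-\int_E\Div X_\beta\ge V(\one_E)-O(\beta^2).
\end{equation}
Put $Q_\beta=-\Div X_\beta+\beta\phi$. Integration by parts gives, for $f\in BV(\T^d)$,
\begin{equation}\label{upper}
\int fQ_\beta\le V(f)-\frac12\sum_i\int\phi^2\,d|D_if|+\beta\int f\phi .
\end{equation}
Let $\mathcal P_\beta$ be the set of real trigonometric polynomials $P$ with mean zero and $\|P-Q_\beta\|_{C^2}<\beta^2$. It is nonempty because $Q_\beta$ is smooth with mean zero. Below, the meaning of ``large $n$'' may depend on $P$.

\begin{lemma}\label{lem-local}
Let $0<\gamma<1$. For all small $\beta$, all $P\in\mathcal P_\beta$ and all large $n$, every optimal set $F$ satisfies
\begin{equation}\label{sandwich}
\{x:\phi(x/n)\ge\gamma\}\subset F\subset\{x:\phi(x/n)>-\gamma\}.
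\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(P,n,F)$ along a sequence $\beta\to0$, and for each term we may take $n$ as large as we wish. Let $\overline P$ equal $P(x/n)$ on the cell of $x$. Then $\int\overline P=0$, and $\sum_Hw=s\int_{\overline H}\overline P$ for $H\subset G$. We may assume $\|\overline P-Q_\beta\|_\infty\le2\beta^2$.

\emph{Step 1: $|\overline F\triangle E|\to0$.} For $t\in[0,1/n)^d$ let $E_t=\{x:x/n+t\in E\}$. The average of $\Per(E_t)/s$ over $t$ is
\[
n\sum_i\|\one_E(\cdot+e_i/n)-\one_E\|_{L^1}\le V(\one_E).
\]
So $\Per E_t\le sV(\one_E)$ for some $t$, and also $|\overline{E_t}\triangle E|=O(1/n)$. Set
\[
f_E=\frac{\one_E-|E|}{V(\one_E)},\qquad f=\frac{\one_{\overline F}-|\overline F|}{V(\one_{\overline F})}.
\]
Use $E_t$ as a competitor in the definition of $\Lambda$. With $n$ large, \eqref{field} gives
\[
\int f\overline P=\Lambda\ge1+\beta\int f_E\phi-O(\beta^2).
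\]
Since $\int f_E\phi>0$, we have $\Lambda\ge1$ for small $\beta$. Since $V(f)=1$ and $\|f\|_{L^1}\le C$, comparison with \eqref{upper} gives
\begin{equation}\label{deficit}
\frac12\sum_i\int\phi^2\,d|D_if|+\beta\int(f_E-f)\phi\le O(\beta^2).
\end{equation}

Pass to a subsequence on which $f\to f_0$ in $L^1$, with $\int f_0=0$ and $V(f_0)\le1$. The first term of \eqref{deficit} is $O(\beta)$, so $Df_0=0$ away from $\partial E$. By connectedness, $f_0=af_E$ with $|a|\le1$. Dropping the first term of \eqref{deficit} and dividing by $\beta$ gives $\int f_0\phi\ge\int f_E\phi$. Hence $a=1$. On $\overline F\triangle E$ the functions $f$ and $f_E$ have opposite signs, and $|f_E|$ is bounded below. Thus $|\overline F\triangle E|\to0$.

\emph{Step 2: a density estimate.} Suppose that $x\in F$ and $\phi(x/n)\le-\gamma$. The other way to violate \eqref{sandwich} is treated by replacing $(F,w)$ with $(G\setminus F,-w)$. There is $r_0\in(0,1/4)$, depending only on $\phi$ and $\gamma$, such that $\phi\le-\gamma/2$ on the closed cube of half-side $r_0$ about $x/n$.

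For integers $0\le r\le r_0n-1$, let $H_r$ be the part of $F$ within $\ell^\infty$ distance $r$ of $x$, and let $a_r=|H_r|$. No axis line is contained in $H_r$, so $|\overline{H_r}|\le V(\one_{\overline{H_r}})$. Applying \eqref{upper} to $\pm\one_{\overline{H_r}}$ gives, for small $\beta$,
\[
\Big|\sum_{H_r}w\Big|\le\Big(1-\frac{\gamma^2}8+3\beta\Big)\Per H_r\le\Big(1-\frac{\gamma^2}{16}\Big)\Lambda\Per H_r .
\]
At most $a_{r+1}-a_r$ lattice edges join $H_r$ to $F\setminus H_r$. Therefore
\[
0\le J(F\setminus H_r)-J(F)\le\Lambda\big(2(a_{r+1}-a_r)-\Per H_r\big)+\sum_{H_r}w .
\]
The lattice isoperimetric inequality $\Per H_r\ge2d\,a_r^{1-1/d}$ now yields $a_{r+1}\ge a_r+c\gamma^2a_r^{1-1/d}$. Since $a_0=1$, it follows that $a_r\ge c_\gamma r^d$. Taking $r$ of order $r_0n$ bounds $|\overline F\triangle E|$ below by a positive constant. This contradicts Step 1.
\end{proof}

Where no coordinate direction is tangent to the edge, the optimal set is determined to the last pixel.

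\begin{lemma}\label{lem-exact}
Let $y_0\in\partial E$ satisfy $\partial_i\phi(y_0)\ne0$ for all $i$. Suppose that $Q_\beta=(q+\beta)\phi$ on a fixed neighborhood of $y_0$ for all small $\beta$, where $q>0$ is smooth and independent of $\beta$. Then $y_0$ has a neighborhood $O$ such that, for all small $\beta$, all $P\in\mathcal P_\beta$, all large $n$, every optimal set $F$ and every $x$ with $x/n\in O$,
\[
P(x/n)>0\ \Longrightarrow\ x\in F,\qquad P(x/n)<0\ \Longrightarrow\ x\notin F .
\]
\end{lemma}

\begin{proof}
Reflecting coordinates preserves $\Per$, so we may assume that all $\partial_i\phi(y_0)$ are positive. Choose $r_0,c_1>0$ such that $\partial_i\phi\ge c_1$ and $\partial_iQ_\beta\ge c_1$ on the cube of half-side $3r_0$ about $y_0$, for all $i$ and all small $\beta$. Then $\partial_iP>0$ on this cube. Let $O$ be the concentric open cube of half-side $r_0$.

Suppose that $x/n\in O$, $P(x/n)<0$ and $x\in F$. Consider the box
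\[
B=\{x-a:\ a\in\Z^d,\ 0\le a_i\le r_0n\text{ for all }i\}.
\]
By monotonicity $w<0$ on $B$, so $\sum_{F\setminus B}w>\sum_Fw$.

Since $P(x/n)<0$, we have $\phi(x/n)\le C\beta^2$. On any axis line meeting $B$, the pixel immediately before $B$ therefore has $\phi\le C\beta^2-c_1r_0\le-c_1r_0/2$. By Lemma \ref{lem-local}, this pixel is not in $F$. Setting to zero a segment that follows a zero cannot increase the number of jumps along a line. Hence $\Per(F\setminus B)\le\Per F$, and $J(F\setminus B)<0$, which is impossible.

The other implication follows in the same way by adding to $F$ the box of pixels $x+a$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm-aniso}}

\begin{proof}
Let $\varsigma:\R\to[-1,1]$ be smooth and odd, with $\varsigma(t)=1$ for $t\ge1$. Put
\[
X_\beta^i=(1-\phi^2/2)\,\varsigma(\partial_i\phi/\beta^2).
\]
Since $t\,\varsigma(t/\beta^2)\ge|t|-2\beta^2$, the divergence theorem gives \eqref{field}. Using the Gauss map as before, choose $y_0\in\partial E$ with nonzero curvature and all $\partial_i\phi(y_0)\ne0$. Near $y_0$ and for small $\beta$, we have $Q_\beta=(q+\beta)\phi$ with $q=\sum_i|\partial_i\phi|$. So Lemma \ref{lem-exact} applies at $y_0$.

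Next fix real trigonometric polynomials $T_+,T_-$ with mean zero, both positive on $\partial E$, such that $\pm\int_ET_\pm>0$. To obtain them, modify the constant $1$ by bumps inside and outside $E$, and approximate by Fej\'er means. Take $\gamma$ so small that:
\begin{itemize}
\item the layer $\{|\phi|<\gamma\}$ lies within $\varepsilon$ of $\partial E$, and $T_\pm>0$ on it;
\item $\pm\sum_{x\in F}T_\pm(x/n)>0$ for large $n$ and every $F$ satisfying \eqref{sandwich}.
\end{itemize}
Fix $\beta$ small enough for Lemmas \ref{lem-local} and \ref{lem-exact}. Near $y_0$, every $P\in\mathcal P_\beta$ is $O(\beta)$-close to $q\phi$ in $C^2$. So we may also require that $\{P=0\}$ has a regular point of nonzero curvature in $O$.

Let $\mathcal T$ be the space of real trigonometric polynomials with mean zero and frequencies in $\{-D,\dots,D\}^d$. Choose $D$ so that $\mathcal T$ contains $T_\pm$ and meets $\mathcal P_\beta$. Each pair of $n>2D$ and $\emptyset\ne F\subsetneq G$ defines a linear functional
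\[
L_F(T)=\frac1{\Per F}\sum_{x\in F}T(x/n),\qquad T\in\mathcal T.
\]
There are countably many of these functionals, and $\mathcal P_\beta\cap\mathcal T$ is open in $\mathcal T$. Choose $P$ in this set so that distinct functionals take distinct values at $P$.

We claim that for large $n$ the optimal set for $P$ is unique. If there were two, their intersection $F$ and union $F'$ would be distinct. Both are nontrivial by \eqref{sandwich}, and hence optimal by submodularity. Then $L_F(P)=L_{F'}(P)$, so $L_F=L_{F'}$ on $\mathcal T$. In particular,
\[
\sum_{x\in F'\setminus F}T_\pm(x/n)=\Big(\frac{\Per F'}{\Per F}-1\Big)\sum_{x\in F}T_\pm(x/n).
\]
The left side is positive for both signs, because $F'\setminus F$ lies in the layer. The two sums on the right have opposite signs. This contradiction proves the claim.

Let $u_*$ be the indicator of the optimal set. Then (i), (ii) and (iii) follow from Lemmas \ref{lem-local}, \ref{lem-exact} and \ref{lem-recover}, respectively.
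\end{proof}

\subsection{The Proof of Theorem \ref{thm-example}}

\begin{proof}
Let $\phi(y)=\cos2\pi(k_0\cdot y+\vartheta)$. Since $\vartheta$ is irrational, $\phi$ has no zero at a rational point. The same holds for $P_\varepsilon$ once countably many $\varepsilon$ are excluded. For small $\varepsilon$, $P_\varepsilon$ is a positive function times $\cos2\pi\Phi$, where
\[
\Phi(y)=k_0\cdot y+\vartheta+\psi(y'),\qquad
2\pi\psi(y')=\arg\Big(1+\varepsilon\sum_{j<d}e^{2\pi iy_j}\Big)=\varepsilon\sum_{j<d}\sin2\pi y_j+O(\varepsilon^2)
\]
in $C^2$. The Hessian of $\psi$ at $(\frac14,\dots,\frac14)$ is nonsingular, so Assumption \ref{asmp} holds.

(i) Since the entries of $k_0$ are coprime, $E=\{\phi>0\}$ and its exterior are connected. The field with components $X^i_\beta=-\sin2\pi(k_0\cdot y+\vartheta)$ satisfies \eqref{field}, because $|X^i_\beta|=\sqrt{1-\phi^2}$ and $X^i_\beta=\operatorname{sign}\partial_i\phi$ on $\partial E$. It gives $Q_\beta=(q+\beta)\phi$ with $q=2\pi(d+1)$.

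Thus Lemma \ref{lem-exact} applies at every point of $\partial E$. Finitely many of its neighborhoods cover a layer $\{|\phi|<\gamma\}$. Fix $\beta$ small enough for these neighborhoods and for Lemma \ref{lem-local}. For small $\varepsilon$, the polynomial $P=(q+\beta)P_\varepsilon$ lies in $\mathcal P_\beta$ and has the sign of $\phi$ outside the layer. Hence $\{x:P_\varepsilon(x/n)>0\}$ is the only optimal set, and Lemma \ref{lem-recover} gives (i).

(ii) We have $0<\partial_j\Phi<2=\partial_d\Phi$ for $j<d$. So $(v_*)_x\ne0$ exactly when the interval $[\Phi(x/n),\Phi(x/n)+2/n]$ meets $\frac14+\frac12\Z$. For each $x'$ this happens at four values of $x_d$, spaced $n/4$ apart. Let $t(x')$ be one of them. Since $u_*(x+\frac n4e_d)=1-u_*(x)$, the four gradients are equal up to alternating signs. Define
\[
\eta_x=\frac{(v_*)_{(x',t(x'))}}{|(v_*)_{(x',t(x'))}|}\,\cos\frac{4\pi(x_d-t(x'))}{n}.
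\]
All frequencies of $\eta$, and hence of $\K^*\eta$, have $k_d=\pm2$. Thus $\eta$ satisfies \eqref{cert}, and $|\eta_x|<1$ wherever $(v_*)_x=0$.

For feasible $u$ it follows that $\|u\|_{TV}\ge\langle\eta,\K u\rangle=\|u_*\|_{TV}$. Equality forces $(\K u)_x=a_x(v_*)_x$ with $a_x\ge0$ for every $x$. By Lemma \ref{lem-recover} and the proof of (i), $w/\Lambda=\K^*\zeta$ for a field $\zeta$ with $\zeta_x^i=\operatorname{sign}(v_*)^i_x$ on the nonzero entries of $v_*$. For a minimizer $u$ we therefore get
\[
\|u\|_{TV_1}=\langle\zeta,\K u\rangle=\langle w,u\rangle/\Lambda=\|u_*\|_{TV_1}.
\]
The last step holds because the mask in (ii) contains the mask in (i). By (i), $u=u_*$.
\end{proof}

Since $|\eta_x|<1$ off the support of $v_*$, the point $v_*+\tau\eta$ is an interior fixed point in the sense of \cite{GJZ}.

\section{Concluding Remarks}\label{sec-end}

The curvature of the Euclidean norm changes the order of the number of frequencies needed for exact recovery. One curved edge forces order $n^{d-1}$ high frequencies into every successful mask for \eqref{iso}, while \eqref{aniso} can succeed with a bounded number of low frequencies.

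The results are asymptotic in $n$ and concern exact data. We have not estimated the constants or run numerical tests. Theorem \ref{thm-lower} concerns the finite difference norm and the error in that norm. It does not rule out accurate $L^2$ reconstructions, and it says nothing about the continuum total variation. Theorem \ref{thm-aniso} modifies the given shape in a thin layer, so it does not assert that an exactly digitized ball is recovered from boundedly many frequencies.

\appendix
\section{Interpolation on Random Frequencies}\label{app}

\begin{lemma}\label{lem-riesz}
Given $C_0,\varepsilon>0$, there is $c>0$ with the following property. Let $z$ be an image with $\hat z(0)=0$, $\|z\|_\infty\le C_0$ and $\max|\hat z|\le C_0\sqrt s$. Let $\Omega$ be uniformly random among masks of size $m\le cs\log n$. Then, with probability $1-O(n^{-1/2})$, some image $y$ satisfies $\hat y=\hat z$ on $\Omega$ and $\|y\|_{TV}\le4d\varepsilon s$.
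\end{lemma}

\begin{proof}
Let $k_1,k_2,\dots$ be independent uniform frequencies. Realize $\Omega\setminus\{0\}$ as their first $m-1$ distinct nonzero values, and put $M=2\lceil cs\log n\rceil$. Among the first $M$ draws, the expected number of zeros and repetitions is at most $M^2/N$. By Markov's inequality, $\Omega\subset\{0,k_1,\dots,k_M\}$ with probability $1-O(M/N)=1-O(n^{-1}\log n)$.

Put $b=\varepsilon s$ and form the Riesz product
\[
a_j=\frac{\hat z(k_j)}b,\qquad f_j(x)=2\operatorname{Re}\big(a_je^{2\pi ik_j\cdot x/n}\big),\qquad R=\prod_{j=1}^M(1+f_j).
\]
Let $R_j$ be the product without the $j$th factor. We have $|f_j|\le2|a_j|\le C/\sqrt s\le1/2$ for large $n$, so $R>0$.

Each $f_j$ has mean zero over $G$, since $\hat z(0)=0$. Fourier inversion gives $\mathbb Ef_j(x)=2z(x)/b=O(1/s)$. Hence, for a constant $C_1$ depending only on $C_0$ and $\varepsilon$,
\begin{equation}\label{moments}
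\hat R(0)\ge Ne^{-C_1M/s},\qquad\mathbb E\|R_j\|_2^2\le Ne^{C_1M/s}.
\end{equation}
The first bound holds for every draw, by Jensen's inequality and $\log(1+f)\ge f-f^2$. The second follows from independence and $\mathbb E(1+f_j(x))^2\le1+C_1/s$.

Evaluate the identity $\hat R(k)=\hat R_j(k)+a_j\hat R_j(k-k_j)+\overline{a_j}\hat R_j(k+k_j)$ at $k=k_j$ and at $k=0$. This gives
\[
|\hat R(k_j)-a_j\hat R(0)|\le2|\hat R_j(k_j)|+|\hat R_j(2k_j)| .
\]
The frequency $k_j$ is uniform and independent of $R_j$, and the map $k\mapsto2k$ is at most $2^d$-to-one. By Parseval, the right side has second moment at most $C\,\mathbb E\|R_j\|_2^2$.

Let $y_0=bR/\hat R(0)$, so that $\|y_0\|_1=b$. By \eqref{moments},
\[
\mathbb E\sum_{j=1}^M|\hat y_0(k_j)-\hat z(k_j)|^2\le Cb^2\,\frac MN\,e^{3C_1M/s}\le Cb^2\,n^{6cC_1-1}\log n .
\]
Choose $c$ with $6cC_1\le1/4$. Then the sum is at most $b^2/2$ with probability $1-O(n^{-1/2})$.

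On the intersection of the two events, let $\hat y_1=\hat z-\hat y_0$ on $(\Omega\cup(-\Omega))\setminus\{0\}$ and $\hat y_1=0$ elsewhere. By \eqref{basic}, $\|y_1\|_1\le b$. The image $y=y_0+y_1-b/N$ satisfies $\hat y=\hat z$ on $\Omega$, and $\|y\|_{TV}=\|y_0+y_1\|_{TV}\le4db$.
\end{proof}

\end{document}
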